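# Unbiased Critics, Biased Actors: Which Policy Updates Tolerate Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric actor-critic methods are usually justified by unbiasedness: a privileged critic is correct on average over what the actor cannot see. A recent analysis found that the variation around this average, the *information mismatch*, enters the error bound of recurrent natural actor-critic as an irreducible term. We determine when the mismatch does harm. We consider partially observable problems with horizon $T$, finitely many actions and observations, an exact critic, and exact actor updates.

Among updates that maximize a concave surrogate and meet a mild monotonicity condition, improvement is guaranteed under every privileged signal if and only if the surrogate agrees with the policy gradient to first order. Natural policy gradient and PPO pass this test. MPO, advantage-weighted regression and greedy distillation fail it, however small the step size.

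For MPO with returns in $[0,1]$, we give matching bounds on the worst-case loss. With two actions, the best step-size schedule needs $\Theta(T^2/\varepsilon^2)$ iterations, whereas $T$ suffice without the signal. If the step size is set by an on-policy KL budget, one instance defeats every fixed budget for $e^{\Omega(T)}$ iterations. Without the signal, a constant budget and step-size cap give polynomial convergence on every instance. Replacing exponential weights by affine ones removes the bias.

## 1 Introduction

An agent that acts on partial observations is often trained with more information than it will have at deployment. Asymmetric actor-critic methods give this information to the critic alone (Pinto et al., 2017). If the critic also conditions on the actor's history, its values average to the history-based values, and the policy gradient is unchanged (Baisero & Amato, 2022; Ebi et al., 2026). Unbiasedness remains the standard justification for new privileged critics (Louette et al., 2026; Venkatraman et al., 2026).

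Finite-time analyses suggest that unbiasedness is not enough. Lambrechts et al. (2025) find a larger residual in the actor's regression when the critic is privileged. Anonymous (2027) extends the recurrent natural actor-critic (Rec-NAC) of Cayci & Eryilmaz (2025) to informed critics. That work isolates the residual as an information-mismatch error $\varepsilon_{\mathrm{info}}$, which does not shrink with training, and leaves its mitigation open. These results are upper bounds, so they do not show that the mismatch costs any return. They also do not cover actors trained by weighted likelihood. Such actors are used in asymmetric systems, through MPO (Abdolmaleki et al., 2018; Degrave et al., 2022) and advantage-weighted regression (Peng et al., 2019; Hu et al., 2025).

Several related failures are known. Imitating a privileged expert can be suboptimal (Weihs et al., 2021; Warrington et al., 2021; Cai et al., 2024), since the expert plans with information that the student lacks. Our critic instead evaluates the actor's own policy exactly. Nonlinear improvement followed by projection or averaging can move fixed points or lower the return (Wagner, 2013; Ghosh et al., 2020; Eysenbach et al., 2022). The closest antecedent of our characterization is due to Börgers et al. (2004). They show that a bandit learning rule that improves in expectation in every environment must be affine in the payoff. To our knowledge, earlier work neither characterizes the updates that tolerate an unbiased privileged critic nor gives tight bounds for those that do not.

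We make four contributions.

1. We characterize the concave-surrogate updates that are safe under every signal (Theorem 4.1). We also remove $\varepsilon_{\mathrm{info}}$ from the error decomposition of Rec-NAC (Proposition 4.1).
2. For MPO, we find the critical step size of every instance with unique optimal actions, and the worst-case long-run loss up to constants (Theorems 4.2 and 4.3).
3. We prove a tight iteration lower bound for a family of two-action reweighting schemes with arbitrary schedules. We give a weighted-likelihood update outside this family that beats the bound (Theorem 4.4).
4. We show that a privileged critic can make MPO with a KL budget exponentially slower (Theorem 4.5).

Apart from Proposition 4.1, all results concern exact critics and exact updates of an unrestricted actor. The failures therefore cannot be attributed to limited data or network width.

## 2 Background

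Notation is collected in Appendix A.

### 2.1 Informed POMDP

In an informed POMDP (Lambrechts et al., 2024), the hidden state $s_t$ emits a signal $i_t$, and the signal emits an observation $o_t$. The actor draws $a_t\sim\pi(\cdot|h_t)$, where $h_t=(o_0,a_0,\dots,o_t)$. It receives $R(s_t,a_t)$, and the state makes a Markov transition.

The action set $\mathcal A$ and the observation set are finite, with $|\mathcal A|\ge2$. States and signals may be continuous. Decisions are made at times $t=0,\dots,T-1$, and an episode may end earlier. The state includes $t$, so discounting can be absorbed into $R$. We write $J(\pi)$ for the expected return and $J^\star$ for its maximum over history-dependent policies. We consider only histories that have positive probability under the uniform policy.

The following assumption is in force in Sections 4.2 and 4.3.

**Assumption 1** (Normalized returns). *Rewards are nonnegative and sum to at most one in every episode.*

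### 2.2 History-Based Value Functions and Information Mismatch

Let $Q^\pi(h,i,a)$ be the expected remaining reward given the history, the current signal and the action. Define $Q^\pi(h,a)$ and $V^\pi(h)$ without the signal, and put $A^\pi(h,a)=Q^\pi(h,a)-V^\pi(h)$. The law of $i$ given $h$ does not depend on $\pi$, and

$$\mathbb E[Q^\pi(h,i,a)\mid h]=Q^\pi(h,a).\tag{1}$$

**Definition 2.1** (Mismatch). *Let $\operatorname{sp}(q)=\max_aq_a-\min_aq_a$. An informed POMDP has mismatch at most $\sigma$ if, for all $\pi$ and $h$,*

$$\mathbb E\big[\operatorname{sp}\big(Q^\pi(h,i,\cdot)-Q^\pi(h,\cdot)\big)^2\mid h\big]\le\sigma^2 .$$

This is the residual behind $\varepsilon_{\mathrm{info}}$, with shifts common to all actions removed.

## 3 Asymmetric Actor Updates

### 3.1 Surrogate-Based Update Rules

An actor is trained by averaging a per-sample objective. At a given history, the objective depends on the candidate action distribution $p'$, the current distribution $p$, and the critic's vector of action values $q$.

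**Definition 3.1** (Update rule). *An update rule is a function $U(p';p,q)$, defined for full-support $p$ and $q\in[0,1]^{\mathcal A}$ and measurable in $q$, with two properties.*

1. *It is concave and upper semicontinuous in $p'$. It is bounded near $p'=p$ uniformly in $q$, and differentiable at $p'=p$. Its gradient there is the* slope *$F(p,q)$, defined up to adding a constant vector.*
2. *If action $a$ has value one and all others have value zero, the slope favors $a$ and treats the others alike. That is, $F(p,e_a)\equiv c_a(p)e_a$ with $c_a(p)>0$.*

*At every history, the updated policy $\pi^+(\cdot|h)$ is any maximizer of*

$$p'\mapsto\mathbb E\big[U\big(p';\pi(\cdot|h),Q^\pi(h,i,\cdot)\big)\mid h\big].$$

*The rule is* linear at $p$ *if there is $c>0$ with $F(p,q)\equiv cq$ for all $q$.*

Linearity says that the surrogate agrees with the policy gradient to first order. The table lists standard rules, with $\alpha_a=q_a-\langle p,q\rangle$ and $r_a=p'_a/p_a$. The last five have the weighted-likelihood form $U=\sum_ap_aw_a\log p'_a$, whose slope is $w$.

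| Rule | Surrogate or weights | Linear |
|---|---|---|
| NPG (Kakade, 2001) | $\eta\langle p',q\rangle-\mathrm{KL}(p'\Vert p)$ | yes |
| PPO (Schulman et al., 2017) | $\sum_ap_a\min\{r_a\alpha_a,\operatorname{clip}(r_a)\alpha_a\}$ | yes |
| Affine weights | $w_a=1+\eta\alpha_a$, with $0<\eta<1$ | yes |
| MPO | $w_a=e^{\eta q_a}/\sum_bp_be^{\eta q_b}$ | no |
| Advantage-weighted regression (AWR) | $w_a=e^{\eta\alpha_a}$ | no |
| Advantage filter (Wang et al., 2020) | $w_a=\mathbf 1\{\alpha_a>0\}$ | no |
| Greedy distillation | $w_a\propto\mathbf 1\{a\in\arg\max q\}$, with $\langle p,w\rangle=1$ | no |

The last four rules are nonlinear at every $p$ and for every $\eta>0$ (Appendix B.1).

### 3.2 MPO and Reweighting Schemes

MPO improves the policy separately for each signal and fits the actor to the resulting teachers. Its exact update is

$$u_n(a|h,i)\propto\pi_n(a|h)\,e^{\eta_nQ^{\pi_n}(h,i,a)},\qquad \pi_{n+1}(\cdot|h)=\mathbb E[u_n(\cdot|h,i)\mid h].\tag{2}$$

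All runs start from the uniform policy $\pi_0$. If the signal is withheld from the critic, (2) coincides with NPG.

The step size is commonly set by a trust region. Given a budget $\kappa>0$ and a cap $\bar\eta\in[1,\infty)$, *KL-budgeted MPO* uses the largest $\eta_n\le\bar\eta$ such that

$$\mathbb E^{\pi_n}\sum_t\mathrm{KL}\big(u_n(\cdot|h_t,i_t)\,\Vert\,\pi_n(\cdot|h_t)\big)\le\kappa.\tag{3}$$

This idealization omits the replay buffer and the second trust region that implementations place on the fit.

For two actions we also study a larger family. A *reweighting scheme* forms the teacher by adding $\phi(q_1-q_2)$ to the log-odds of action 1, and then averages as in (2). The *link* $\phi:\mathbb R\to\mathbb R$ is any odd measurable function. It may change with the iteration and the history, and may be chosen with full knowledge of the POMDP. MPO has $\phi(d)=\eta_nd$. Clipped and sign-based links are other examples.

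## 4 Theoretical Insights into the Information Mismatch

We first decide which rules are affected by the mismatch. We then quantify its asymptotic and finite-time costs. Proofs are in Appendix B.

### 4.1 Which updates tolerate privileged information

**Theorem 4.1** (Dichotomy). *Fix an update rule as in Definition 3.1.*

*(a) Suppose that it is linear at every $p$. In any informed POMDP, let $\pi$ be a full-support policy whose informed values lie in $[0,1]$. Then $V^{\pi^+}\ge V^\pi$ at every history, with strict inequality at some history unless $\pi$ is optimal.*

*(b) Suppose that it is not linear at some $p$. Then there is a one-step informed POMDP in which every update of $p$ strictly lowers the return. Moreover, there is $g>0$ with the following property. For every $T$, there is an informed POMDP with rewards in $[-1,1]$ in which the policy that always plays $p$ maximizes its own surrogate at every history and earns at most $1$, while $J^\star\ge gT$.*

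In (b), the critic sees the full state. For the four nonlinear rules in the table, the maximizer is unique and $p$ can be uniform. These algorithms then never leave their initialization, and earn a vanishing fraction of the optimal return.

Part (a) is the usual improvement argument (cf. Kuba et al., 2022), and does not assert global convergence. It covers PPO because clipping is inactive near the current policy.

NPG is on the safe side of the dichotomy, which suggests that $\varepsilon_{\mathrm{info}}$ can be removed from the analysis of Rec-NAC. This is true for any differentiable actor and any approximate critic. Let $\psi=\nabla_\theta\log\pi_\theta(a_t|h_t)$ and $\|f\|^2=\mathbb E^{\pi_\theta}\sum_{t<T}\gamma^tf_t^2$, with $\gamma\in(0,1]$.

**Proposition 4.1** (No mismatch floor in the compatible regression). *Let $\hat Q(h,i,a)$ be a bounded critic with advantage $\hat A$, and put $\check Q(h,a)=\mathbb E[\hat Q(h,i,a)\mid h]$. If $\hat v$ minimizes $\|\psi^\top v-\hat A\|^2$ over a set $\mathcal B$ up to error $\varepsilon_{\mathrm{sgd}}$, then*

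$$\|\psi^\top\hat v-A^{\pi_\theta}\|\le\inf_{v\in\mathcal B}\|\psi^\top v-A^{\pi_\theta}\|+2\|\check Q-Q^{\pi_\theta}\|+\sqrt{\varepsilon_{\mathrm{sgd}}},$$

*where $A^{\pi_\theta}$ and $Q^{\pi_\theta}$ are the history-based functions.*

The square of the left side is the compatible approximation error in the bound of Cayci & Eryilmaz (2025, Theorem 6.3). The mismatch affects it only as noise in the regression, through $\varepsilon_{\mathrm{sgd}}$. Critic errors that average out over the signal likewise leave no floor. The proposition is a quantitative form of the fact that the informed and symmetric regressions have the same minimizers (Lambrechts et al., 2025).

### 4.2 Critical step size and asymptotic cost

For MPO we can say what is learned in place of the optimal policy. Define $\pi^\eta$ backward in time by

$$\pi^\eta(\cdot|h)\in\arg\max_p\ \mathbb E\Big[\log\sum_ap_a\,e^{\eta Q^{\pi^\eta}(h,i,a)}\,\Big|\,h\Big].\tag{4}$$

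This is the log-optimal portfolio problem, and at a single history (2) is the algorithm of Cover (1984) for solving it. It is also the problem of a rationally inattentive agent who can buy information about $i$ at price $1/\eta$ per nat (Matějka & McKay, 2015). The actor adopts that agent's action frequencies without receiving the information.

**Theorem 4.2** (Limit and critical step size). *Run MPO with a constant step size $\eta>0$.*

*(a) If every maximizer in (4) is unique, then $\pi_n\to\pi^\eta$.*

*(b) Suppose that every history has a unique optimal action $a^\star(h)$, and let $\pi^\star$ be the optimal policy. Put*

$$\eta_c=\sup\Big\{\eta>0:\ \mathbb E\big[e^{\eta(Q^{\pi^\star}(h,i,a)-Q^{\pi^\star}(h,i,a^\star(h)))}\mid h\big]<1\ \text{ for all }h\text{ and }a\ne a^\star(h)\Big\}.$$

*Then $\eta_c>0$. MPO converges to $\pi^\star$ if $\eta<\eta_c$. Neither MPO nor AWR converges to $\pi^\star$ if $\eta>\eta_c$.*

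*(c) In the setting of (b), $\eta_c$ is finite exactly when, at some history, the informed values of $\pi^\star$ rank another action strictly above $a^\star(h)$ with positive probability. Giving the critic only a function of the signal cannot decrease $\eta_c$.*

A more informative signal thus narrows the range of valid step sizes. For example, let one action pay $1/2$. Let another pay $1$ with probability $0.4$ and $0$ otherwise, and let the critic see the outcome. Then $\eta_c=2\log(3/2)\approx0.81$. Without the signal, $\eta_c=\infty$.

**Theorem 4.3** (Asymptotic cost). *If the mismatch is at most $\sigma$, MPO with constant step size $\eta$ satisfies*

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\big(J^\star-J(\pi_n)\big)\le T\min\{\sigma,\ \eta\sigma^2/8\}.$$

*Conversely, for all $T\ge8$, $\sigma\in(0,1/4]$ and $\eta>0$, some two-action POMDP with mismatch at most $\sigma$ has*

$$J^\star-J(\pi_n)\ge\min\Big\{\frac14,\ \frac{T-1}{882}\min\{\sigma,\eta\sigma^2\}\Big\}\qquad\text{for all }n.$$

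In this range, the worst-case long-run loss is $\Theta(\min\{1,T\sigma,T\eta\sigma^2\})$. Deploying the most likely action does not help, because in the hard instance the actor learns to prefer the wrong first action.

### 4.3 Finite-time cost

Small steps reduce the bias but slow down learning. The next result gives the best compromise, and shows that no other link improves on it.

**Theorem 4.4** (Iteration complexity).

*(a) For all $T\ge8$, $\sigma\in(0,1/4]$ and $N\ge1$, there is a two-action POMDP with mismatch at most $\sigma$ on which every reweighting scheme satisfies*

$$\min_{n\le N}\big(J^\star-J(\pi_n)\big)\ge\min\Big\{\frac14,\ \frac{(T-1)\sigma}{106\sqrt N}\Big\}.$$

*In every informed POMDP, the following upper bounds hold.*

*(b) MPO with $\eta=\sqrt{8\log|\mathcal A|/N}$ has $\min_{n<N}(J^\star-J(\pi_n))\le T\sqrt{\log|\mathcal A|/(2N)}$.*

*(c) Affine weights with $\eta=1/(2T)$ have $J^\star-J(\pi_N)\le4T^2\log|\mathcal A|/N$.*

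*(d) For every $\varepsilon>0$, a schedule depending only on $T$, $|\mathcal A|$ and $\varepsilon$ gives $J^\star-J(\pi_T)\le\varepsilon$ for NPG, and hence for MPO without the signal.*

For $T\ge 8$ and $\varepsilon<1/4$, reweighting schemes therefore need $\Theta(T^2/\varepsilon^2)$ iterations in the worst case. This is the rate of a stochastic method, although every expectation is exact. Affine weights keep the weighted-likelihood form and square the worst-case error, up to a constant. They escape (a) because they depend on the current policy through the baseline. For the same reason, (a) does not cover AWR.

One might expect a small trust region to keep the steps small. It does not, because (3) only measures histories that the current policy visits.

**Theorem 4.5** (Exponential slowdown). *Consider KL-budgeted MPO.*

*(a) If the signal is withheld, then in every POMDP*

$$J^\star-J(\pi_N)\le\frac{T(\log|\mathcal A|+\bar\eta)}{N\min\{1,\sqrt{8\kappa/T}\}}.$$

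*(b) For every $T\ge4000$, there is a two-action POMDP on which, with the full-state critic, every $\kappa>0$ and $\bar\eta\ge1$ give*

$$J^\star-J(\pi_n)\ge1/8\qquad\text{for all }n\le e^{T/21}.$$

*If $\kappa\ge e^{-(T-3)/10}$, the loss is at least $1/4$ for all $n$.*

The failure reinforces itself. The actor first avoids a region where it still plays badly. The budget then stops binding and the step size grows. Large steps prevent improvement in that region, so the actor continues to avoid it.

## 5 Conclusion

Whether an unbiased privileged critic is safe depends on how the actor uses it. Within the class of concave surrogates, first-order agreement with the policy gradient is necessary and sufficient for guaranteed improvement. For Rec-NAC, the mismatch is regression noise. For MPO, it is a bias with an explicit threshold, a tight worst-case cost, and an exponential effect under a KL budget.

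We have not analyzed how these effects combine with the statistical benefits of a learned privileged critic. Continuous actions and tight rates for AWR also remain open.

## A Notation

The vector $e_a$ is the indicator of action $a$. We write $v\equiv v'$ if $v-v'$ is a constant vector, and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. We abbreviate $Q^{\pi_n},V^{\pi_n},A^{\pi_n}$ to $Q_n,V_n,A_n$. When a history $h$ is fixed, $p_n=\pi_n(\cdot|h)$. The policy $\pi^\star$ is deterministic and optimal at every history, with values $V^\star$ and $Q^\star$.

Since $\pi_0$ is uniform, telescoping gives

$$\sum_{n<N}\log\frac{p_{n+1}(a)}{p_n(a)}\le\log|\mathcal A|.\tag{5}$$

Under Assumption 1, coupling two policies until their actions first differ gives

$$|Q^\pi(h,i,a)-Q^{\pi'}(h,i,a)|\le\sum_{h'\text{ longer than }h}\mathrm{TV}\big(\pi(\cdot|h'),\pi'(\cdot|h')\big).\tag{6}$$

## B Proofs

The proofs use the two lemmas of Appendix C and the standard facts of Appendix D.

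### B.1 Proof of Theorem 4.1 (Dichotomy)

**(a)** Fix $h$. Let $p=\pi(\cdot|h)$ and $\bar q=Q^\pi(h,\cdot)$, and let $\bar U$ be the averaged surrogate. Concave functions that are uniformly bounded near $p$ are uniformly Lipschitz near $p$, so we may differentiate under the expectation. By (1), the gradient of $\bar U$ at $p$ is $c\bar q$ up to a constant vector. For any maximizer $p^+$, concavity gives

$$0\le\bar U(p^+)-\bar U(p)\le c\,\langle p^+-p,\bar q\rangle .$$

The first inequality is strict if $\bar q$ is not constant, because $p$ is interior. By (10), $V^{\pi^+}\ge V^\pi$, strictly at every such history. If $\bar q$ is constant at every history, then $A^\pi=0$, and (10) shows that $\pi$ is optimal.

**(b)** Fix $p$ and drop it from the notation. For $q\in[0,1]^{\mathcal A}$ and $M>\max_aF_a(q)$, consider the vector with entries

$$q_a+\frac{M-F_a(q)}{c_a}.$$

Suppose it were constant for all such $q$ and $M$. Varying $M$ would show that all $c_a$ equal some $c$. Then $F(q)\equiv cq$ for all $q$, contrary to assumption. So we can fix $q$ and $M$ for which it is not constant.

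For $\tau\ge0$, put

$$\lambda_a=\frac{M-F_a(q)-\tau q_a}{c_a+\tau},\qquad W=1+\sum_a\lambda_a .$$

For all sufficiently small $\tau$, every $\lambda_a$ is positive and $q+\lambda$ is not constant. Let the random vector $\mathsf q$ equal $q$ with probability $1/W$ and $e_a$ with probability $\lambda_a/W$. Its mean $\bar q=(q+\lambda)/W$ is not constant. Since $F_a(q)+c_a\lambda_a=M-\tau(q_a+\lambda_a)$,

$$\mathbb E F(\mathsf q)\equiv-\tau\bar q.\tag{7}$$

Take $\tau>0$. Consider the one-step problem in which $\mathsf q$ is the state, the signal and the reward vector, and the observation is constant. By (7), $p$ is not a maximizer of $\bar U$. Hence every maximizer satisfies

$$0<\bar U(p^+)-\bar U(p)\le-\tau\langle p^+-p,\bar q\rangle,$$

and the return strictly decreases.

Now take $\tau=0$. Let $v=\langle p,\bar q\rangle$, let $b$ maximize $\bar q$, and let $g=\bar q_b-v>0$. At each step, the state contains a fresh copy $\mathsf q_t$, which only the critic sees.

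- An action $a\ne b$ pays $\mathsf q_t(a)$ and ends the episode.
- Action $b$ pays $\mathsf q_t(b)-v$ and continues. At the last step it pays $\mathsf q_t(b)$.

By backward induction, the policy that always plays $p$ has value $v\in[0,1]$ and informed value vector $\mathsf q_t$ at every step. By (7) and concavity, $p$ maximizes the averaged surrogate. Always playing $b$ earns $v+gT$. ∎

**The rules in the table.** The slopes of NPG, PPO and affine weights are $\eta q$, $q$ and $\eta q$, up to constant vectors. For the other rules, take $q=ye_a$ and $b\ne a$. For MPO and AWR, $F_a-F_b$ equals, respectively,

$$\frac{e^{\eta y}-1}{1+p_a(e^{\eta y}-1)}\qquad\text{and}\qquad e^{\eta(1-p_a)y}-e^{-\eta p_ay}.$$

Both are analytic and nonlinear on $\mathbb R$, hence nonlinear on $[0,1]$. For the filter and for greedy distillation, $F_a-F_b$ jumps at $y=0$. For these four rules and $\tau=0$, the averaged surrogate is a positive multiple of $\sum_ap_a\log p'_a$, so $p$ is its only maximizer.

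### B.2 Proof of Proposition 4.1 (No mismatch floor)

Let $\check A$ be the advantage of $\check Q$. The action and the signal are independent given $h$, so $\check A=\mathbb E[\hat A\mid h,a]$. Hence

$$\|\psi^\top v-\hat A\|^2=\|\psi^\top v-\check A\|^2+\|\hat A-\check A\|^2 .$$

The last term does not depend on $v$. Therefore

$$\|\psi^\top\hat v-\check A\|\le\inf_{v\in\mathcal B}\|\psi^\top v-\check A\|+\sqrt{\varepsilon_{\mathrm{sgd}}}.$$

Centering over actions is an orthogonal projection, so $\|\check A-A^{\pi_\theta}\|\le\|\check Q-Q^{\pi_\theta}\|$. Two applications of the triangle inequality finish the proof. ∎

### B.3 Proof of Theorem 4.2 (Limit and critical step size)

**(a)** We use backward induction. Fix $h$ and assume convergence at all longer histories. By (6), $Q_n(h,i,\cdot)$ converges uniformly to $q=Q^{\pi^\eta}(h,i,\cdot)$. Let $\Phi$ be the objective in (4), let $p^\circ$ be its maximizer, and let $G$ be the MPO map for $q$. Then $G(p)_a=p_a\partial_a\Phi(p)$ and $p_{n+1}(a)=(1+o(1))\,G(p_n)_a$. Lemma C.1(iii) gives

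$$\Phi(p_{n+1})\ge\Phi(p_n)+\mathrm{KL}(G(p_n)\Vert p_n)-o(1).\tag{8}$$

At a fixed point of $G$, we have $\partial_a\Phi=1$ on its support. The point therefore maximizes the concave function $\Phi$ on the corresponding face of the simplex. So $\Phi$ takes only finitely many values on fixed points.

Suppose that $\Phi(p_n)$ does not converge. Choose $c<d$ strictly between its lower and upper limits, such that $[c,d]$ contains none of those values. On the compact set $\Phi^{-1}([c,d])$, the continuous function $\mathrm{KL}(G(p)\Vert p)$ is at least some $\zeta>0$. Once the error term in (8) is below $\min\{\zeta,d-c\}$, the inequality $\Phi(p_n)\ge c$ implies $\Phi(p_{n+1})\ge c$. This contradicts the choice of $c$.

Thus $\Phi(p_n)$ converges. If its limit were below $\Phi(p^\circ)$, Lemma C.1(iv) would give $\sum_ap^\circ_a\log p_n(a)\to+\infty$, which is impossible. Uniqueness of the maximizer yields $p_n\to p^\circ$.

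**(b)** Let $M_{h,a}(\eta)$ be the expectation in the definition of $\eta_c$. It is convex and equals $1$ at $0$. By (1), its derivative at $0$ is negative. It is therefore below $1$ on an interval $(0,\eta_{h,a})$ and above $1$ beyond it. We have $\eta_c=\min_{h,a}\eta_{h,a}>0$.

Let $\eta<\eta_c$, and suppose that $\pi^\eta=\pi^\star$ at histories longer than $h$. At the vertex $e_{a^\star}$ we have $\partial_{a^\star}\Phi=1$, and $\partial_a\Phi=M_{h,a}(\eta)<1$ for $a\ne a^\star$. By concavity, this vertex is the unique maximizer. Hence $\pi^\eta=\pi^\star$, and (a) applies.

Let $\eta>\eta_c$, and choose $h,a$ with $M_{h,a}(\eta)>1$. If $\pi_n\to\pi^\star$, then $p_{n+1}(a)/p_n(a)\to M_{h,a}(\eta)$ under MPO. The same holds under AWR, whose update is $p_{n+1}(a)\propto p_n(a)\,\mathbb E[e^{\eta\alpha_a}\mid h]$. This is incompatible with $0<p_n(a)\le1$.

**(c)** The number $\eta_{h,a}$ is finite exactly when the exponent is positive with positive probability. Coarsening the signal replaces the exponent by a conditional expectation. By Jensen's inequality, this cannot increase $M_{h,a}$. ∎

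### B.4 Proof of Theorem 4.3 (Asymptotic cost)

**Upper bound.** We claim that $\sum_{n<N}\mathrm{TV}(p_{n+1},p_n)=o(N)$ at every history. Assume this at all histories longer than $h$. By (6), the numbers $d_n=\sup_{i,a}|Q_{n+1}-Q_n|(h,i,a)$ satisfy $\sum_{n<N}d_n=o(N)$.

Let $\Phi_n$ be the function of Lemma C.1 for $q=Q_n(h,i,\cdot)$. Then $0\le\Phi_n\le\eta$ and $|\Phi_{n+1}-\Phi_n|\le\eta d_n$. Part (iii) of the lemma gives

$$\sum_{n<N}\mathrm{KL}(p_{n+1}\Vert p_n)\le\eta+\eta\sum_{n<N}d_n=o(N).$$

Pinsker's inequality and Cauchy–Schwarz prove the claim at $h$.

By Lemma C.1(ii),

$$A_n(h,a)\le\frac1\eta\log\frac{p_{n+1}(a)}{p_n(a)}+\mathrm{TV}(p_{n+1},p_n)+\min\{\sigma,\eta\sigma^2/8\}.$$

Average over $n<N$, and use (5) and the claim. Then apply (10) with $\pi'=\pi^\star$.

**Lower bound.** Use the stopping chain of Appendix C.2 with

$$\Delta=\min\Big\{\frac1{2L},\ \frac{\min\{\sigma,\eta\sigma^2\}}{441}\Big\}.$$

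The uniform policy is undecided, in the sense defined there. By Lemma C.2(iii), every iterate is undecided. By Lemma C.2(i), the loss is at least $L\Delta/2$. At the root, *stop* has the larger value throughout, so it is the more likely action for all $n\ge1$. ∎

### B.5 Proof of Theorem 4.4 (Iteration complexity)

**(a)** Use the stopping chain with $\Delta=\min\{1/(2L),\ \sigma/(53\sqrt N)\}$. Then $\beta=7\Delta/\sigma$ satisfies $14N\beta^2\le1/4$. By Lemma C.2(ii) and induction, every stage has $x_t\le1/4+14n\beta^2\le1/2$ at iteration $n\le N$. Lemma C.2(i) gives the bound.

**(b)** Lemma C.1(i) and (5) give

$$\frac1N\sum_{n<N}A_n(h,a)\le\frac{\log|\mathcal A|}{\eta N}+\frac\eta8.$$

Apply (10) and substitute $\eta$.

**(c)** By (1), the update is $p_{n+1}(a)=p_n(a)(1+\eta A_n(h,a))$. As in Cesa-Bianchi et al. (2007), we use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Together with (5) and $|A_n|\le1$, this gives

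$$\sum_{n<N}\big(A_n(h,a)-\eta|A_n(h,a)|\big)\le\frac{\log|\mathcal A|}{\eta}.$$

Let $\ell_n=V^\star-V_n\ge0$, with $\ell_n=0$ after the episode ends. For the action $a$ chosen by $\pi^\star$ and the next history $h'$,

$$A_n(h,a)=\ell_n(h)-\mathbb E[\ell_n(h')\mid h,a].$$

So $|A_n(h,a)|$ is at most the sum of these two nonnegative terms. With $E_t=\sum_{n<N}\mathbb E^{\pi^\star}\ell_n(h_t)$, we obtain

$$(1-\eta)E_t\le(1+\eta)E_{t+1}+\frac{\log|\mathcal A|}{\eta},\qquad E_T=0.$$

Put $B=\log|\mathcal A|/(2\eta^2)$. The recursion reads $E_t+B\le\frac{1+\eta}{1-\eta}(E_{t+1}+B)$. Since $\big(\frac{2T+1}{2T-1}\big)^T\le3$, we get $E_0\le2B=4T^2\log|\mathcal A|$. Returns are nondecreasing by Theorem 4.1(a), so $J^\star-J(\pi_N)\le E_0/N$.

**(d)** This is the standard comparison with policy iteration. By (1), NPG has the same iterates as MPO without the signal. Let $\varepsilon'=2^{-T}\varepsilon$ and

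$$\eta_n=\Big(\log|\mathcal A|+\sum_{k<n}\eta_k\Big)\Big/\varepsilon'.$$

Then $\log(1/p_n(a))\le\eta_n\varepsilon'$. Lemma C.1(ii) with $\sigma=0$ gives $Q_n(h,a)-\langle p_{n+1},Q_n(h,\cdot)\rangle\le\varepsilon'$ for all $a$. Next, write

$$V^\star-V_{n+1}=(Q^\star-Q_n)(a^\star)+\big(Q_n(a^\star)-\langle p_{n+1},Q_n\rangle\big)+\langle p_{n+1},Q_n-Q_{n+1}\rangle .$$

Let $\ell_{n,t}$ be the maximum of $V^\star-V_n$ over histories at time $t$. Since $Q_n\le Q^\star$, we get $\ell_{n+1,t}\le\ell_{n,t+1}+\varepsilon'+\ell_{n+1,t+1}$. Backward induction gives $\ell_{n,t}\le(2^{T-t}-1)\varepsilon'$ whenever $n\ge T-t$. ∎

### B.6 Proof of Theorem 4.5 (Exponential slowdown)

**(a)** We adapt the NPG argument of Agarwal et al. (2021) to variable steps. By Lemma C.1(v), $\eta_n\ge\min\{1,\sqrt{8\kappa/T}\}$. The gains $g_n(h)=\langle p_{n+1}-p_n,Q_n(h,\cdot)\rangle$ are nonnegative. Hence (10) gives $g_n(h)\le V_{n+1}(h)-V_n(h)$, and $\sum_ng_n(h)\le1$. Lemma C.1(ii) with $\sigma=0$ and (5) yield

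$$\sum_{n<N}\eta_nA_n(h,a)\le\log|\mathcal A|+\sum_{n<N}\eta_ng_n(h)\le\log|\mathcal A|+\bar\eta .$$

Apply (10) and use that $J(\pi_n)$ is nondecreasing.

**(b)** Use the stopping chain with $\sigma=1/4$ and $\Delta=1/(2L)$. Every undecided policy loses at least $1/4$. Put $\kappa_0=e^{-(L-2)/10}$ and $\tau_n=\sum_{k<n}\eta_k$.

*Case $\kappa\ge\kappa_0$.* Assume that $\pi_0,\dots,\pi_n$ are undecided. We show that $\pi_{n+1}$ is too. If $\tau_{n+1}\le L/2$, Lemma C.2(iv) gives $x_t\le2\Delta\tau_{n+1}\le1/2$. If $\eta_n\ge1$, Lemma C.2(iii) applies, because $441\Delta\le1/16$.

It remains to exclude the case $\eta_n<1$ and $\tau_n>L/2-1$. At the root, the value of *stop* has exceeded that of *go* by at least $1/4-3\Delta\ge1/5$ at every iteration so far. The probability $r$ of *go* at the root therefore satisfies $r\le e^{-\tau_n/5}<\kappa_0$.

We bound the left side of (3) at step size $1$, using Lemma C.1(v).

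- At the root, each tilted distribution gives *go* probability at most $r$. The variance is then at most $r$, and the cost is at most $r/2$.
- The expected number of later decisions is at most $r\sum_{k\ge0}(3/4)^k=4r$. Each costs at most $1/8$.

The total is at most $r<\kappa$. Hence $\eta_n\ge1$, a contradiction.

*Case $\kappa<\kappa_0$.* By (10), convexity of TV, Pinsker's inequality and Cauchy–Schwarz,

$$|J(\pi_{n+1})-J(\pi_n)|\le\mathbb E^{\pi_n}\sum_t\mathrm{TV}\big(u_n(\cdot|h_t,i_t),\pi_n(\cdot|h_t)\big)\le\sqrt{T\kappa/2}.$$

The initial loss is at least $1/4$. It therefore stays at least $1/8$ for all

$$n\le\tfrac18\sqrt{2/T}\;e^{(T-3)/20}.$$

For $T\ge4000$, this bound exceeds $e^{T/21}$. ∎

## C Auxiliary Results

### C.1 One-Step Inequalities for MPO

**Lemma C.1.** *Let $q$ be a random vector in $[0,1]^{\mathcal A}$ with mean $\bar q$ and $\mathbb E\operatorname{sp}(q-\bar q)^2\le\sigma^2$. For full-support $p$, put*

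$$Z_p=\sum_ap_ae^{\eta q_a},\qquad u_a=p_ae^{\eta q_a}/Z_p,\qquad p^+=\mathbb Eu,\qquad\Phi(p)=\mathbb E\log Z_p.$$

*(i) $\bar q_a-\langle p,\bar q\rangle\le\eta^{-1}\log(p^+_a/p_a)+\eta/8$.*

*(ii) $\bar q_a-\langle p^+,\bar q\rangle\le\eta^{-1}\log(p^+_a/p_a)+\min\{\sigma,\eta\sigma^2/8\}$.*

*(iii) $\Phi(p^+)-\Phi(p)\ge\mathrm{KL}(p^+\Vert p)$.*

*(iv) If $p^\circ$ maximizes $\Phi$, then $\sum_ap^\circ_a\log(p^+_a/p_a)\ge\Phi(p^\circ)-\Phi(p)$.*

*(v) Let $u^y$ be the teacher with step size $y$. Then $\mathrm{KL}(u\Vert p)=\int_0^\eta y\operatorname{Var}_{a\sim u^y}(q_a)\,dy\le\eta^2/8$.*

Parts (iii) and (iv) are due to Cover (1984) and Csiszár & Tusnády (1984). We include their short proofs.

*Proof.* Jensen's inequality gives $\log(p_a^+/p_a)\ge\eta\bar q_a-\Phi(p)$. Hoeffding's lemma then gives (i).

For (ii), let $\xi=q-\bar q$. Since $\log Z_p=\eta\langle u,q\rangle-\mathrm{KL}(u\Vert p)$ and $\mathbb E\xi=0$,

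$$\Phi(p)/\eta=\langle p^+,\bar q\rangle+\mathbb E\big[\langle u-p,\xi\rangle-\mathrm{KL}(u\Vert p)/\eta\big].$$

Let $d=\mathrm{TV}(u,p)\le1$. The bracket is at most $d\operatorname{sp}(\xi)-2d^2/\eta$, which is at most $\min\{\operatorname{sp}(\xi),\ \eta\operatorname{sp}(\xi)^2/8\}$. Take expectations.

For (iii), apply Jensen's inequality to the inner sum in

$$\Phi(p^+)-\Phi(p)=\mathbb E\log\sum_au_a\,p^+_a/p_a.$$

For (iv), optimality gives $\mathbb E[e^{\eta q_a}/Z_{p^\circ}]=1$ on the support of $p^\circ$. For such $a$, Jensen's inequality under this density gives

$$\log\frac{p^+_a}{p_a}=\log\mathbb E\Big[\frac{e^{\eta q_a}}{Z_{p^\circ}}\cdot\frac{Z_{p^\circ}}{Z_p}\Big]\ge\mathbb E\Big[\frac{e^{\eta q_a}}{Z_{p^\circ}}\log\frac{Z_{p^\circ}}{Z_p}\Big].$$

Average over $a\sim p^\circ$.

For (v), differentiate $\mathrm{KL}(u^y\Vert p)$ in $y$. The variance is at most $1/4$. ∎

### C.2 The Stopping Chain

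Let $L=T-1\ge7$, $0<\sigma\le1/4$ and $0<\Delta\le1/(2L)$. Put $m_t=1/4+(t-1)\Delta$. Let $\xi_1,\dots,\xi_L$ be independent with density

$$\rho(\xi)=\frac3{2\sigma}\Big(1-\frac{|\xi|}\sigma\Big)_+^2 .$$

There are two actions, *go* and *stop*. Stopping ends the episode.

- At the root $t=0$, *stop* pays $m_1+L\Delta/2$.
- At stage $t\in\{1,\dots,L\}$, *stop* pays $m_t+\xi_t$.
- *Go* pays nothing and advances, except that at stage $L$ it pays $m_{L+1}$.

At stage $t$, the state and the signal are $(t,\xi_t)$, and the actor observes only $t$. The root has no noise. Assumption 1 holds and $J^\star=m_{L+1}$. The mismatch is at most $\sigma$, since $\mathbb E\xi^2=\sigma^2/10$.

Write $x_t=2\pi(\textit{go}\mid t)-1$. Call $\pi$ *undecided* if $x_t\le1/2$ at every stage $t\ge1$. Put $\beta=7\Delta/\sigma$.

**Lemma C.2.** *Let $\pi$ be an undecided full-support policy, and let $x_t^+$ be the value at a stage $t\ge1$ after one update.*

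*(i) The value at stage 1 is at most $m_1+3\Delta$, and $J^\star-J(\pi)\ge L\Delta/2$.*

*(ii) Every link gives $x_t^+\le\max\{x_t,1/4\}+14\beta^2$.*

*(iii) An MPO step with $\min\{\sigma,\eta\sigma^2\}\ge441\Delta$ gives $x^+_t\le1/2$.*

*(iv) If the MPO iterates $\pi_0,\dots,\pi_n$ are undecided, then $\pi_{n+1}$ has $x_t\le\tanh\big(2\Delta\sum_{k\le n}\eta_k\big)$.*

*Proof.* Let $v_t$ be the value of $\pi$ at stage $t$, with $v_{L+1}=m_{L+1}$. Then

$$v_t-m_t=\pi(\textit{go}\mid t)\,(\Delta+v_{t+1}-m_{t+1}).$$

Since $\pi(\textit{go}\mid t)\le3/4$, induction gives $0\le v_t-m_t\le3\Delta$. As $3\Delta<L\Delta/2$, part (i) follows.

At stage $t$, the informed value of *go* minus that of *stop* is $D=\delta-\xi_t$, where $\delta=v_{t+1}-m_t\in[0,4\Delta]$. Write $\mathbb E_\delta$ for expectation when $D$ has density $\rho_\delta=\rho(\cdot-\delta)$. Put $\theta=\tanh(\phi(D)/2)$. The addition formula for $\tanh$ gives

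$$x^+=\mathbb E_\delta\frac{x+\theta}{1+x\theta}=x+\mathbb E_\delta f,\qquad f=\frac{\theta(1-x^2)}{1+x\theta}.$$

For fixed $\phi$ and $\delta$, the value $x^+$ is increasing in $x$.

Under $\mathbb E_0$, the variable $\theta$ is symmetric. Averaging over $\pm\theta$ shows that, for $0\le x<1$,

$$\mathbb E_0f=-\mathbb E_0\frac{x(1-x^2)\theta^2}{1-x^2\theta^2}\le-x(1-x^2)s^2,\qquad s=\sqrt{\mathbb E_0\theta^2}.\tag{9}$$

Thus noise alone pulls the policy toward uniform.

Next we bound the effect of the true advantage $\delta$. Let $d=\sqrt{\rho_\delta}-\sqrt\rho$. Then

$$\|d\|_{L^2}\le\delta\,\|(\sqrt\rho)'\|_{L^2}=\sqrt3\,\delta/\sigma\le\beta .$$

For $0\le x\le1/2$ we have $|f|\le\frac32|\theta|\le\frac32$. Also $\mathbb E_\delta f-\mathbb E_0f=\int f\,(2d\sqrt\rho+d^2)$. Cauchy–Schwarz and (9) give

$$x^+\le x-\tfrac34xs^2+3\beta s+\tfrac32\beta^2.\tag{$*$}$$

For (ii), monotonicity lets us replace $x$ by $\max\{x,1/4\}$. Then $-\frac34xs^2+3\beta s\le3\beta^2/x\le12\beta^2$, and $(*)$ gives the claim.

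For (iii), use $\tanh y\ge0.92y$ on $[0,1/2]$. With $\phi(D)=\eta D$, this gives

$$s\ge\frac{0.46}{\sqrt{10}}\min\{\eta\sigma,1\}\ge\frac17\min\{\eta\sigma,1\}\ge9\beta.$$

Replace $x$ by $1/2$. Then $(*)$ gives $x^+\le\frac12+s^2\big(-\frac38+\frac13+\frac1{54}\big)\le\frac12$.

For (iv), suppose that $x\le\tanh y$ with $y\ge0$, and put $y'=y+2\Delta\eta$. Then

$$x^+\le\mathbb E\tanh(y'-\eta\xi_t/2)\le\tanh y',$$

where the last step is (9) applied at $\tanh y'$. Induct from $x=y=0$. ∎

## D External Results

**Performance difference identity** (Kakade & Langford, 2002). Histories form a Markov decision process. Hence, for any policies $\pi,\pi'$ and any history $h$ at time $t$,

$$V^{\pi'}(h)-V^\pi(h)=\mathbb E^{\pi'}\Big[\sum_{k\ge t}A^\pi(h_k,a_k)\,\Big|\,h_t=h\Big].\tag{10}$$

**Pinsker's inequality.** For distributions $u$ and $p$, $\mathrm{KL}(u\Vert p)\ge2\,\mathrm{TV}(u,p)^2$.

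**Hoeffding's lemma.** For a distribution $p$ and $q\in[0,1]^{\mathcal A}$, $\log\sum_ap_ae^{\eta q_a}\le\eta\langle p,q\rangle+\eta^2/8$.
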